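# The critical dimension for the oracle property in the additive accelerated failure time model with independent errors and covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection, model pursuit and inference in the additive accelerated failure time model. The error is independent of the covariates and the censoring time, while the censoring law may depend on the covariates in an unknown, non-smooth way. Suppose that $s_1$ of the $d$ effects are nonlinear with smoothness $p\ge1$, that $s_2$ are linear, and that the error hazard has smoothness $b\ge1$. Put $D_n=s_2+s_1n^{1/(2p+1)}$. Under conditions on the design density, censoring density, follow-up and signal strength, we recover the model structure and estimate any given contrast of the linear coefficients with a root-$n$ normal limit when $D_n\le n^{(b+1)/(b+2)-\alpha}$ and $(s_1+s_2)\log(nd)\le n^{1-\alpha}$ for some $\alpha>0$. If $2p<b+1$, we also require $s_1\le n^{(2p-1)/(2p+1)-\alpha}$. The exponent $(b+1)/(b+2)$ is optimal. Above it no estimator is uniformly root-$n$ consistent, even if the structure, the design and the error law are known. The selection step is convex, but the final estimator takes exponential time.

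**Keywords** Additive AFT model · Model pursuit · Variable selection · Covariate-dependent censoring · Minimax lower bound

**Mathematics Subject Classification** 62G20 · 62N01 · 62C20

## 1 Introduction

Survival studies often record far more covariates than subjects. The accelerated failure time (AFT) model relates these covariates directly to the logarithm of the survival time. In fixed dimension it can be fitted by rank methods (Tsiatis 1990; Jin et al. 2003) or by sieve likelihood (Ding and Nan 2011). These methods take the error to be independent of the covariates, and in return they need no model for the censoring.

In an additive model one must also decide which effects are null, linear or nonlinear. For uncensored data this model pursuit problem was studied by Zhang et al. (2011) and Huang et al. (2012). Li et al. (2019) allowed ultrahigh dimension with a fixed number of active effects, and Liu et al. (2021b) treated additive hazards models.

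Our starting point is Liu et al. (2021a). Their Theorem 2 states selection consistency, structure consistency and root-$n$ normality in the additive AFT model when $d^4/n\to0$ and the censoring is completely non-informative. They list conditionally independent censoring and ultrahigh dimension as open problems.

Recent work covers parts of this ground. Okuno et al. (2026) allow covariate-dependent censoring in a partially linear AFT model. They fit the censoring law and need nuisance errors of order $o_p(n^{-1/4})$, which corresponds to $o(n^{1/2})$ effective parameters. For three times differentiable estimating functions, the jackknife reaches dimension nearly $n^{2/3}$ (Lin et al. 2024). General bias reduction for a functional of smoothness $b+1$, which is the smoothness of our cumulative hazard, reaches $n^{b/(b+1)}$ (Koltchinskii and Zhilova 2021; see also Chang and Kuchibhotla 2026).

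We address both open problems and show that the critical effective dimension is $n^{(b+1)/(b+2)}$. Our assumptions are independent errors with a locally Hölder-$b$ hazard, a design density bounded above and below, and a locally bounded censoring density. We also need the follow-up, sparsity and signal conditions of Sect. 4. There are three contributions.

First, the oracle property holds when $d$ grows exponentially and the censoring depends on all covariates, with no smoothness in them. The error needs no moments.

Second, the active model may be much larger than $n^{1/4}$. A Lipschitz hazard already permits nearly $n^{2/3}$ linear effects.

Third, the exponent cannot be raised by any method. This obstruction is caused by the censoring. In the linear models of our lower bound, least squares on uncensored data would be root-$n$ consistent with $n^{1-\alpha}$ covariates. We know of no earlier result of this kind.

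Unlike Liu et al. (2021a), we do not allow heteroscedastic errors, so the two sets of assumptions are not nested.

The exponent has a simple explanation. An initial estimate has error about $(D_n/n)^{1/2}$, and Taylor corrections leave a remainder equal to the $(b+1)$th power of that error. We gain one more power by passing the weight of each departing subject to a suitably chosen survivor.

Several ingredients are borrowed.

- Redistribution of weight goes back to Efron (1967), and Malani (1995) guided it by covariates. Balancing over a function class is used by Hirshberg and Wager (2021).
- Our choice of survivor combines the idea of Blackwell (1956) with the multiplicative update of Cesa-Bianchi et al. (2007).
- The auxiliary estimators use the least squares method of Aalen (1980), with multilinear corrections in the spirit of Robins et al. (2008).
- The lower bound multiplies two undetectable perturbations, as in Ritov and Bickel (1990). It hides them as oscillations along an unknown direction, a device familiar from Bruna et al. (2021).

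Section 2 defines the estimators and Sect. 3 gives the redistribution algorithm. Section 4 states the theorems and Sect. 5 discusses their limits. All proofs are in the Appendix.

## 2 Estimation procedures

Let $T$ and $C$ be the logarithms of the survival and censoring times. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $X\in[0,1]^d$. The model is

$$T=g_0(X)+\varepsilon,\qquad g_0(x)=\sum_{j=1}^dg_{0j}(x_j),\qquad g_{0j}(x_j)=\beta_{0j}(x_j-\tfrac12)+\tilde g_{0j}(x_j).\tag{1}$$

Here $\tilde g_{0j}$ is orthogonal to the affine functions in $L^2[0,1]$, and the intercept is part of $\varepsilon$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $|\cdot|$ for the Euclidean norm.

Let $M_1=\{j:\tilde g_{0j}\ne0\}$ and $M_2=\{j\notin M_1:\beta_{0j}\ne0\}$, and let $M_3$ contain the other indices. Put $s_1=|M_1|$, $s_2=|M_2|$, $s=s_1+s_2\ge1$ and $\beta_0=(\beta_{0j})_{j\in M_2}$.

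The procedure uses the constants $p,b,c_0,\alpha$, the interval $W$, the function $w$ and the threshold $\tau_n$ of Sect. 4. Set

$$L=\lceil b\rceil,\qquad \gamma=n^{-1/(2b+4)-\alpha/8},\qquad\sigma=\gamma n^{-\alpha/8}.$$

We reserve a fixed number of disjoint *batches* of size $n_0=\lfloor n/\log n\rfloor$. The other observations form the *main sample*. Any quantity that fails to exist is set to zero. A *spline with $K$ cells* means a piecewise polynomial of degree at most $\lceil p\rceil$ on $K$ equal cells of $[0,1]$, with integral zero and no continuity constraint.

**Selection.** The Gehan loss of two subjects with residuals $e,e'$ is

$$G(e,e')=\delta(e'-e)_++\delta'(e-e')_+.$$

Let $\ell_n(g)$ be its average over all pairs in the first batch, with $e=Y-g(X)$. Put $K_0=\lfloor\min\{n^{1/(2p+1)},n_0/\log(nd)\}\rfloor$. Consider additive $g$ whose components are splines with $K_0$ cells, bounded by a constant $c_1$. We choose $c_1$ so that the spline projections of all functions allowed by (C2) qualify. Decomposing $g$ as in (1), let $\hat g$ minimize the convex criterion

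$$\ell_n(g)+\Omega(g),\qquad\Omega(g)=\mu_1\sum_j\|\tilde g_j\|+\mu_2\sum_j|\beta_j|,\tag{2}$$

where $\mu_1=\log n\,[\{K_0+\log(nd)\}/n]^{1/2}$ and $\mu_2=\log n\,\{\log(nd)/n\}^{1/2}$.

The set $\hat M_1$ contains the indices whose fitted nonlinear part has norm above $\tau_n$. The set $\hat M_2$ contains the other indices with $|\hat\beta_j|>\tau_n$, and $\hat M_3$ contains the rest.

**Initial estimator.** Delete the covariates in $\hat M_3$ and solve (2) again, with $d$ reduced accordingly. Call the result $\hat g^*$.

Cut $[0,1]$ into $\lceil1/\sigma\rceil$ equal cells with midpoints $y_k$. For $j\in\hat M_1$, form the residuals $Y-\sum_{l\ne j}\hat g^*_l(X_l)$ in a second batch. For $k\ge2$, consider all pairs with one value of $X_j$ in cell $k$ and the other in cell 1. Let $\hat m_{jk}$ minimize $\sum G(e-m,e')$ over $m$, the sum being over these pairs.

Let $\check g$ be any function of the form (1) that satisfies (C2), is linear on $\hat M_2$, vanishes on $\hat M_3$, and obeys

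$$\|\check g-\hat g^*\|\le\sigma,\qquad|\check g_j(y_k)-\check g_j(y_1)-\hat m_{jk}|\le\sigma\log n\quad(j\in\hat M_1,\ k\ge2).\tag{3}$$

Write $\check\beta$ for its coefficients on $\hat M_2$ and $h=g_0-\check g$ for its error.

For the remaining subjects put $N_i(t)=\delta_iI\{Y_i-\check g(X_i)\le t\}$ and $R_i(t)=I\{Y_i-\check g(X_i)\ge t\}$. If $\lambda$ is the hazard of $\varepsilon$, then $N_i$ has intensity $R_i(t)\lambda(t-h(X_i))$. Moreover,

$$\lambda(t-h(x))=\lambda(t)-\lambda'(t)h(x)+\partial_t\Phi(t,x),\qquad\Phi(t,x)=\int_0^{h(x)}\{\lambda(t)-\lambda(t-v)\}\,dv.\tag{4}$$

**Auxiliary estimators.** Let $K=\lceil n^{2/(2p+1)}\rceil$. The vector $z(x)\in\mathbb R^q$ consists of the constant 1, the functions $\sqrt{12}(x_j-\frac12)$ for $j\in\hat M_2$, and an orthonormal basis of the splines in $x_j$ with $K$ cells for each $j\in\hat M_1$. Let $\mathbf e_0$ be the unit vector of the constant coordinate. For a sample of size $m$, write $z_i=z(X_i)$ and $S_t=m^{-1}\sum_iR_i(t)z_iz_i^T$.

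We define triples $(\hat\lambda,\hat\kappa,\hat h)$ of levels $k=0,\dots,k_*=\lceil2/\alpha\rceil$. They estimate $\lambda$, $\kappa=\int w'\lambda$ and $h$. At level 0 put $\hat\Phi=0$. At level $k\ge1$, first compute $L+2$ triples of level $k-1$ from disjoint sets of batches. Take $\hat\lambda$ from one of them and $\hat h_1,\dots,\hat h_{L+1}$ from the others, and put

$$\hat\Phi(t,x)=\sum_{l=2}^L\frac{(-1)^l}{l!}\hat\lambda^{(l-1)}(t)\,\hat h_1(x)\cdots\hat h_l(x).\tag{5}$$

On a new batch, define for a smooth weight $\phi$

$$\mathcal A(\phi)=\frac1m\sum_i\int\phi(t)S_t^{-1}z_i\{dN_i(t)-R_i(t)\partial_t\hat\Phi(t,X_i)\,dt\}.$$

Let $E_k=\max(\gamma^{b+1},\gamma^2n^{-k\alpha/4})$ and $\gamma_k=E_k^{1/(b+1)}$. Fix a smooth compactly supported kernel $\mathcal K$ with integral one and vanishing moments of orders $1,\dots,L$. The triple of level $k$ is

$$\hat\lambda(t)=\mathbf e_0^T\mathcal A\Big(\gamma_k^{-1}\mathcal K\Big(\frac{t-\cdot}{\gamma_k}\Big)\Big),\quad\hat\kappa=\mathbf e_0^T\mathcal A(w'),\quad\hat h=z^T\hat\theta,\quad\hat\theta=\frac{(I-\mathbf e_0\mathbf e_0^T)\mathcal A(w)}{\hat\kappa}.$$

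**Final estimator.** Let $u$ be a unit vector indexed by $\hat M_2$. Let $\bar u\in\mathbb R^q$ equal $\sqrt{12}\,u$ on the linear coordinates and zero elsewhere. Compute $L+2$ independent triples of level $k_*$. Take $(\hat\lambda,\hat\kappa)$ from one and $\hat h_1,\dots,\hat h_{L+1}$ from the others, and form (5).

Let $J=\lceil\log n\rceil$. Fix a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\sum_{\iota\in\mathbb Z}\chi_0(\cdot-\iota)=1$. Put $w_\iota(t)=w(t)\chi_0(Jt-\iota)$ and $t_\iota=(\iota-1)/J$. For each of the $O(J)$ nonzero $w_\iota$, Sect. 3 produces weights $a_{\iota i}(t)$ on the main sample. Our estimator of $u^T\beta_0$ is

$$\begin{aligned}\hat\vartheta_u=u^T\check\beta+\frac1{\hat\kappa m}\sum_\iota\sum_i\Big[&\int w_\iota(t)a_{\iota i}(t)\{dN_i(t)-R_i(t)\partial_t\hat\Phi(t,X_i)\,dt\}\\&-a_{\iota i}(t_\iota)\frac{(\hat h_1\cdots\hat h_{L+1})(X_i)}{(L+1)!}\int w_\iota^{(L+1)}\hat\lambda\Big].\end{aligned}\tag{6}$$

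Its asymptotic variance is estimated by $\hat v^2=\hat\kappa^{-2}\int w^2\hat\lambda\,\bar u^TS_t^{-1}\bar u\,dt$.

## 3 Computational algorithm

### 3.1 Redistribution algorithm

There is one *run* for each $\iota$, on the interval $[t_\iota,t_\iota+2/J]$. It uses a finite family $\mathcal F$ of test functions $\psi(t,x)$ and a probability distribution $\pi_0$ on $\mathcal F$.

An *exit* is a failure or a censoring. Let $P_t$ be the matrix that returns the least squares residuals from regression on $z_i$ within the risk set $\{i:R_i(t)=1\}$, with zero entries outside that set. Write $\psi_t=(\psi(t,X_i))_i$. We call $\psi$ *active* at $t$ if $\max_i|(P_t\psi_t)_i|\le\gamma/8$.

**Step 1.** Start from $a_i=R_i(t_\iota)z_i^TS_{t_\iota}^{-1}\bar u$ and $\pi=\pi_0$.

**Step 2.** When subject $i$ exits at time $t$, proceed as follows.

(i) Sort the risk set by the entries of $\bar\psi=\sum_{\psi\text{ active}}\pi(\psi)P_t\psi_t$, breaking ties by index. Let $i'$ be the cyclic successor of $i$.

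(ii) Put $\varrho=a_i/(P_{t,ii}-P_{t,ii'})$, and add $\Delta a=\varrho P_t(\mathbf e_{i'}-\mathbf e_i)$ to $a$. Here $\mathbf e_i$ is the unit vector of subject $i$.

(iii) If $|a_i|\le1/\gamma$ held before (ii), multiply $\pi(\psi)$ by $1+\Delta a^T\psi_t$ for every active $\psi$. Then renormalize $\pi$.

**Step 3.** Let $a_{\iota i}(t)$ be the weight just before any update at $t$.

The weights are predictable. Each update makes the weight of the departing subject zero and preserves the identity

$$m^{-1}\sum_ia_{\iota i}(t)z_i=\bar u.\tag{7}$$

### 3.2 Choice of the test functions

For a function $F(t,x)$, put

$$F^\iota(t,x)=-w_\iota(t)F(t,x)-\int_t^\infty w_\iota'(t')F(t',x)\,dt'=\int_t^\infty w_\iota(t')\,\partial_{t'}F(t',x)\,dt'.$$

For a candidate hazard $\lambda^\circ$ and a candidate error function $f$, put

$$\Psi_{\lambda^\circ,f}(t,x)=\int_0^{f(x)}\{\lambda^\circ(t)-\lambda^\circ(t-v)\}\,dv-\sum_{l=2}^L\hat\lambda^{(l-1)}(t)\frac{\{-f(x)\}^l}{l!}.$$

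All nets below are minimal nets in the supremum norm, taken inside the set they cover. Let $\mathcal N$ be a $\gamma^{b+1}$-net of the Hölder-$b$ ball of radius $c_0$ on $W$. Its members are extended by constants outside $W$.

For $0\le\nu\le\nu_*=\lceil\log_2(1/\gamma)\rceil$, let $\mathcal H_\nu$ be the following set of additive functions with the selected structure. The linear coefficients lie on a grid of mesh $n^{-2}$ in $[-2c_0,2c_0]$. The nonlinear components lie in a $2^{-\nu}\gamma|\hat M_1|^{-1/2}$-net of the functions with integral zero and Hölder-$p$ norm at most $2c_0$. Put $\mathcal H_{-1}=\{0\}$.

Layer $\nu$ of $\mathcal F$ consists of the functions

$$\pm2^\nu\sigma\gamma^{-b-1}(\Psi_{\lambda^\circ,f}-\Psi_{\lambda^\circ,f'})^\iota,\qquad\lambda^\circ\in\mathcal N,\ f\in\mathcal H_\nu,\ f'\in\mathcal H_{\nu-1}.\tag{8}$$

The distribution $\pi_0$ gives equal mass to the layers and is uniform within each layer.

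## 4 Asymptotic properties

The law of the data may change with $n$. The numbers $p,b\ge1$, $c_0>1$ and $0<\alpha\le(b+2)^{-2}$ are fixed. So are an interval $W=[\underline t,\bar t]$ and a function $w\in C^\infty$ supported in its interior.

The Hölder-$p$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil p\rceil-1$, plus the Hölder constant of the last one with exponent $p-\lceil p\rceil+1$. Put

$$D_n=s_2+s_1n^{1/(2p+1)},\qquad\rho_n^2=\{D_n+s\log(nd)\}/n.$$

We use the following conditions.

**(C1)** The density of $X$ on $[0,1]^d$ lies between $1/c_0$ and $c_0$.

**(C2)** Each $g_{0j}$ has Hölder-$p$ norm at most $c_0$.

**(C3)** The error is independent of $(X,C)$ and has a density bounded by $c_0$. On $W$ its hazard $\lambda$ is at least $1/c_0$ and has Hölder-$b$ norm at most $c_0$. Also $P(\varepsilon>\bar t)\ge1/c_0$, and $\kappa=\int w'\lambda$ satisfies $|\kappa|\ge1/c_0$.

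**(C4)** Given $X$, the variable $C-g_0(X)$ exceeds $\bar t$ with probability at least $1/c_0$, and on $W$ it has a density bounded by $c_0$.

**(C5)** $D_n\le n^{(b+1)/(b+2)-\alpha}$, $\ s\log(nd)\le n^{1-\alpha}$ and $\ s_1\le n^{(2p-1)/(2p+1)-\alpha}$.

**(C6)** $\tau_n/(\rho_n\log n)\to\infty$. Moreover $\|\tilde g_{0j}\|\ge2\tau_n$ for $j\in M_1$, and $|\beta_{0j}|\ge2\tau_n$ for $j\in M_2$.

Condition (C1) is the counterpart of the two-sided density bound of Liu et al. (2021a). It is restrictive when $d$ is large. For $c_0$ large enough, (C3) holds for normal, logistic and extreme value errors, with any $b$, any $W$ and any nonzero $w\ge0$. Condition (C4) imposes no smoothness or sparsity in $X$, and it lets follow-up end immediately after $W$.

The third inequality in (C5) follows from the first when $2p\ge b+1$. For all $p,b\ge1$ and small $\alpha$, (C5) covers $d=o(n^{1/4})$ even if every effect is nonlinear.

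**Theorem 1.** *Suppose that (C1)–(C4) hold and $\rho_n=O(n^{-\alpha/2})$. Then*

$$\sum_{j=1}^d\|\hat g_j-g_{0j}\|^2=O_p(\rho_n^2\log^2n).$$

With $z$ built from the true index sets, define

$$\Sigma(t)=E[z(X)z(X)^TI\{Y-g_0(X)\ge t\}],\qquad v_n^2=\kappa^{-2}\int w^2(t)\lambda(t)\,\bar u^T\Sigma(t)^{-1}\bar u\,dt.$$

**Theorem 2.** *Suppose that (C1)–(C6) hold. Then:*

*(i) $P(\hat M_1=M_1,\ \hat M_2=M_2,\ \hat M_3=M_3)\to1$.*

*(ii) If $s_2\ge1$, then for every sequence of unit vectors $u\in\mathbb R^{s_2}$,*

$$\sqrt n\,(\hat\vartheta_u-u^T\beta_0)/v_n\xrightarrow{d}N(0,1).$$

*Here $v_n$ is bounded away from zero and infinity, and $\hat v/v_n\to1$ in probability.*

**Theorem 3.** *Let $w\ge0$ be nonzero, and let $c_0$ be large enough in terms of $p,b,W,w$. Take any index sets with $1\in M_2$ and $n^{1/2}\le D_n\le n^{1-\alpha}$. For large $n$ there is a family $\mathcal P_n$ of laws with these index sets that satisfies (C1)–(C4). In this family $X$ is uniform, the error law is the same for all members, and all signals in (C6) are at least $1/2$. For some $c>0$,*

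$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_{P\in\mathcal P_n}P\Big\{|\hat\beta_1-\beta_{01}|\ge c\Big(\frac{D_n}{n\log^6n}\Big)^{(b+2)/2}\Big\}\ge\frac12,$$

*where the infimum is over all estimators. In particular, uniform root-$n$ estimation is impossible if $D_n\ge n^{(b+1)/(b+2)}\log^7n$.*

Theorem 1 replaces the factor $d^2$ in the rate of Liu et al. (2021a) by a term linear in the sparsity and logarithmic in $d$. Theorem 2 is the oracle property. Since it holds along every sequence of laws satisfying the conditions, it holds uniformly over them. Theorem 3 shows that the exponent in the first inequality of (C5) is optimal, whether $D_n$ is driven by linear or by nonlinear effects.

## 5 Concluding remarks

Under (C1)–(C4), the smoothness of the error hazard limits the size of a model that admits root-$n$ inference. The critical exponent is $2/3$ for a Lipschitz hazard and is below one for every finite $b$.

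The results have several limits. The family $\mathcal F$ is exponentially large, so (6) establishes what is statistically possible and is not a practical algorithm. We do not know whether the threshold can be reached in polynomial time. The estimator treats one contrast at a time and uses the constants in the conditions. We do not claim that its variance is efficient, or that (C6) and the third inequality in (C5) are optimal. Finally, the upper and lower bounds agree in the exponent only.

## Appendix: Proofs

We write $\lesssim$ for inequality up to a constant and $\preceq$ for inequality up to a fixed power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. The letters $c$ and $c'$ denote positive constants that may change.

Besides the inequalities of Hoeffding and Bernstein, symmetrization and contraction, we use four results.

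**(T1)** Let $y_i\in\mathbb R^q$ be i.i.d., with $|y_i|^2\lesssim q\le m\le n$ and $\|Ey_iy_i^T\|_{op}\lesssim1$. Then $\|m^{-1}\sum_{i\le m}y_iy_i^T-Ey_1y_1^T\|_{op}\preceq(q/m)^{1/2}$ w.o.p. (Tropp 2012).

**(T2)** Let $\bar y$ be the mean of $m$ centered i.i.d. vectors with $|y_i|\le A$ and $\|Ey_iy_i^T\|_{op}\lesssim1$. Then $|\bar y|\lesssim E|\bar y|+(x/m)^{1/2}+Ax/m$ with probability at least $1-e^{-x}$ (Bousquet 2002).

**(T3)** Let $M$ be a martingale starting at zero with jumps bounded by $A$. Then $P(|M|\ge x,\langle M\rangle\le V)\le2\exp\{-x^2/(2V+2Ax)\}$ (van de Geer 1995). If $A\to0$ and the terminal value of $\langle M\rangle$ tends to one in probability, then the terminal value of $M$ is asymptotically standard normal (Rebolledo 1980).

**(T4)** A Hölder-$p$ ball on a compact interval has $\epsilon$-entropy $O(\epsilon^{-1/p})$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1).

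**Lemma 1.** *Let $e,e'$ be the residuals $Y-g_0(X)$ of two independent subjects. Let $H(y)$ be the conditional mean of $\partial_yG(e-y,e')$ given their covariates. Under (C3) and (C4), $H(0)=0$, the function $H$ is Lipschitz with a bounded constant, and $H(y)\operatorname{sign}(y)\gtrsim\min(|y|,1)$.*

*Proof.* The derivative is $\delta I(e-y<e')-\delta'I(e-y>e')$, which is nondecreasing in $y$. At $y=0$, its first term indicates that $\varepsilon$ is smaller than $\varepsilon'$ and than both censoring residuals. The second term exchanges $\varepsilon$ and $\varepsilon'$. Hence $H(0)=0$.

A change $\Delta$ in $y$ alters a term only if one error falls in an interval of length $|\Delta|$ determined by the other subject. This gives the Lipschitz bound.

For $y>0$, the derivative increases by at least one on $[0,y]$ if both censoring residuals exceed $\bar t$, both errors lie in $W$, and $0<\varepsilon-\varepsilon'<y$. The error density is at least $c_0^{-2}$ on $W$, so this event has conditional probability $\gtrsim\min(y,1)$. The case $y<0$ is symmetric. □

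**Proof of Theorem 1.** We use the convexity argument of van de Geer (2008). For feasible $g$ put $\mathcal E(g)=E\{\ell_n(g)-\ell_n(g_0)\}$, $x=\|g-g_0\|$ and $Z=(g-g_0)(X)-(g-g_0)(X')$. By Lemma 1,

$$E\min(Z^2,|Z|)\lesssim\mathcal E(g)\lesssim EZ^2.$$

By (C1), the outer expectations may be computed under the uniform law. Under that law $EZ^2=2x^2$. Also $EZ^4\lesssim x^4+x^2$, because the components are independent, centered and bounded. Thus $E[Z^2I\{|Z|\le c(1+x)\}]\ge x^2$ for large $c$, and

$$\min(x^2,x)\lesssim\mathcal E(g)\lesssim x^2.\tag{9}$$

Let $\bar g$ be the spline projection of $g_0$. It is feasible, is linear on $M_2$, and vanishes on $M_3$. It satisfies $\|\bar g-g_0\|^2\lesssim s_1K_0^{-2p}\lesssim\rho_n^2$.

Let $\mathbb G(g)$ be $\ell_n(g)-\ell_n(\bar g)$ minus its mean. Write the U-statistic as an average of means over disjoint pairs, then symmetrize and contract. For $R>0$ this gives

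$$E\sup_{\Omega(g-\bar g)\le R}|\mathbb G(g)|\lesssim R\,E\max_j\Big\{\frac{|\sum_i\epsilon_iB(X_{ij})|}{n_0\mu_1}+\frac{|\sum_i\epsilon_i(X_{ij}-\frac12)|}{n_0\mu_2}\Big\}\lesssim\frac R{\sqrt{\log n}}.$$

Here the $\epsilon_i$ are random signs and $B$ is an orthonormal spline basis. The last step uses (T2), $|B|^2\lesssim K_0$ and $K_0\log(nd)\le n_0$. So the supremum is at most $R/2$ with probability tending to one.

On that event, take any feasible $g$ with $\Omega(g-\bar g)\le R$ whose criterion (2) does not exceed that of $\bar g$. The part of $\Omega(g-\bar g)$ on the support of $\bar g$ is $\lesssim(x+\rho_n)\rho_n\log n$. Hence

$$\mathcal E(g)+\Omega(g-\bar g)\le R/2+c(x+\rho_n)\rho_n\log n.$$

Since $\rho_n\log n\to0$, (9) yields

$$c\min(x^2,x)+\Omega(g-\bar g)\le R/2+c'\rho_n^2\log^2n.$$

Take $R=4c'\rho_n^2\log^2n$. Then $\Omega(g-\bar g)\le3R/4$. If $\Omega(\hat g-\bar g)>R$, convexity would give such a $g$ on the segment from $\bar g$ to $\hat g$ with $\Omega(g-\bar g)=R$, a contradiction. The last display therefore applies to $\hat g$. □

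From now on, until the proof of Theorem 3, we assume (C1)–(C6). For an additive function $f$, written as a constant plus components $f_j$ with integral zero, put $\|f\|_*=\|f\|+\max_j\|f_j\|_\infty$. For $v\in\mathbb R^q$ put $\|v\|_*=\|z^Tv\|_*$. Bernstein's inequality under the uniform law shows that, for fixed $f$ and any $X$ with bounded density,

$$|f(X)|\preceq\|f\|_*\quad\text{w.o.p.}\tag{10}$$

**Lemma 2.** *With probability tending to one, the three index sets are selected correctly, $\check g$ exists, and $\|h\|_*\lesssim\sigma\log n$.*

*Proof.* The first claim follows from Theorem 1 and (C6). Applying Theorem 1 to the active covariates gives $\|\hat g^*-g_0\|=o_p(\sigma)$, since $(D_n/n)^{1/2}\le\sigma n^{-\alpha/4}$.

Fix $j$ and $k$, and put $m_0=g_{0j}(y_k)-g_{0j}(y_1)$ and $\Delta=\sum_{l\ne j}(g_{0l}-\hat g_l^*)$. Given the covariates, the loss of one pair has mean derivative

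$$H\{m-m_0+O(\sigma)-\Delta(X)+\Delta(X')\}.$$

By (C1), the mean of $|\Delta(X)|$ given the cell of $X_j$ is $O(\sigma)$. By Lemma 1, for large $c$ the mean derivative is at least $\sigma$ at $m_0+c\sigma$ and at most $-\sigma$ at $m_0-c\sigma$.

Each cell contains $\gtrsim n_0\sigma$ subjects w.o.p., and $\sigma\ge n^{-1/5}$. Hoeffding's inequality for two-sample U-statistics and convexity now give $|\hat m_{jk}-m_0|\le c\sigma$ for all $j,k$, w.o.p. Thus $g_0$ satisfies (3). Since both $g_0$ and $\check g$ satisfy (3) and have Lipschitz components with integral zero, the bound on $h$ follows. □

We condition on the first two batches and work on the event of Lemma 2. Then $q\lesssim n^{1-\alpha}$ and $|z|^2\lesssim q$. Our choice of $\gamma$ gives

$$\gamma^2\ge\gamma^{b+1}\ge n^{-1/2},\qquad\gamma^{b+2}\le\gamma^{b+3}/\sigma\le n^{-1/2-\alpha/4}.\tag{11}$$

Write $h=z^T\theta+h^\perp$, where $z^T\theta$ is the Lebesgue projection. Then $\mathbf e_0^T\theta=0$, $\bar u^T\theta=u^T(\beta_0-\check\beta)$, and

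$$\|\theta\|_*\preceq\sigma,\qquad\|h^\perp\|_*\lesssim\sqrt{s_1}K^{-p}\le n^{-1/2-\alpha/2}.\tag{12}$$

Fix compact intervals $W\supset W_0\supset\dots\supset W_{k_*+1}\supset\operatorname{supp}w$, each set lying in the interior of the preceding one. In any batch or in the main sample, $\max_i|h(X_i)|\preceq\sigma$ w.o.p. by (10). Given such covariates, (C3) and (C4) show that on $W_0$ each subject has bounded exit intensity and is at risk with probability bounded below. Exits are then almost surely distinct.

By (T1), (C1) and the monotonicity of $S_t$, w.o.p. the eigenvalues of $m^{-1}\sum_iz_iz_i^T$ and of all $S_t$, $t\in W_0$, lie in a fixed interval $[c,c']$. On the risk set, the entries of $I-P_t$ are then $O(q/m)$.

When we take expectations of processes, we condition on the covariates and on all other samples, and we stop when the lower eigenvalue bound first fails. W.o.p. the stopping has no effect. Let $dM_i=dN_i-R_i\lambda(t-h(X_i))\,dt$ be the counting process martingales. Let $B_t(f)$ be the least squares coefficient of $f(X_i)$ on $z_i$ in the risk set, and put $\|f\|_m^2=m^{-1}\sum_if(X_i)^2$.

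**Lemma 3.** *Let $F$ be a fixed function with $\sup_{t\in W_0}|F(t,X)|\le A$ w.o.p. Then w.o.p. $\max_i|(P_tF_t)_i|\preceq A$ at every exit time in $W_0$, and $\int_{W_0}\|B_t(F_t)\|_*\,dt\preceq A$.*

*Proof.* By scaling and truncation, assume $|F|\le1$. First fix $t$ and condition on the risk set. Its covariates are i.i.d. with bounded density. Put $B=B_t(F_t)$, so that $|B|\lesssim1$. Put $Q=1+\max_i|z_i^TB|$, the maximum being over the risk set, and $\Gamma=\lceil n^{\alpha/4}\rceil$.

Let $B_{-I}$ be the coefficient after deleting a set $I$ of at most $2\Gamma$ subjects. The normal equations give $|B_{-I}-B|\lesssim\Gamma\sqrt q\,Q/m$. Therefore $\|B_{-I}-B\|_*$, and the supremum norm of any sum of components of $z^T(B_{-I}-B)$, are $\lesssim n^{-\alpha/2}Q$. Taking $I=\{i\}$ and applying (10) to $z_i^TB_{-I}$, we obtain w.o.p.

$$Q\preceq1+\|B\|_*.\tag{13}$$

Now fix $j\in M_1$ and one of the $K$ cells. Write $B^{(j)}$ for the $j$th component of $z^TB$ and $B^{(-j)}$ for the rest. W.o.p. the cell contains $\asymp m/K\gg\Gamma$ subjects at risk. Every polynomial supported on this cell belongs to the span of $z$. The corresponding normal equations and the eigenvalue bound give

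$$\sup_{\rm cell}|B^{(j)}|\lesssim1+\operatorname*{ave}_{i\in{\rm cell}}|B^{(-j)}(X_i)|.$$

Split these subjects by index into groups $I$ of size between $\Gamma$ and $2\Gamma$. Condition on the memberships and on the data outside $I$. The coordinates other than $j$ of the subjects in $I$ are then independent across subjects, with bounded density.

Hence the variables $|B_{-I}^{(-j)}(X_i)|$, $i\in I$, have means $\lesssim|B_{-I}|$, and they are $\preceq\|B_{-I}\|_*$ w.o.p. by (10). By Bernstein's inequality after truncation, their average is $\lesssim|B_{-I}|+(\log n)^c\|B_{-I}\|_*/\Gamma$ w.o.p. A union bound over groups, cells and $j$ yields

$$\|B\|_*\lesssim1+(\log n)^c\|B\|_*/\Gamma+n^{-\alpha/2}Q.$$

Together with (13), this gives $\|B\|_*\lesssim1$ and $Q\preceq1$ w.o.p., with constants uniform in the fixed $t$.

By Fubini's theorem, the set of times at which these bounds fail has expected length $O(n^{-A'})$ for every $A'$. This set is predictable and the total exit intensity is $O(m)$, so w.o.p. it contains no exit. On it we still have $\|B_t(F_t)\|_*\lesssim\sqrt q$, which proves the integral bound. □

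For smooth $\phi$ supported in $W_0$, put $\mathcal L_\phi(F)=\int\phi(t)B_t(\partial_tF_t)\,dt$.

**Lemma 4.** *Let $F$ and $c$ be absolutely continuous in $t$. The following hold w.o.p.*

*(a) If $F$ is as in Lemma 3, then $|\mathcal L_\phi(F)|\preceq\|\phi'\|_1A$.*

*(b) Simultaneously for all products $F=c(t)f(x)$, we have $|\mathcal L_\phi(F)|\lesssim\|\phi'\|_1\|c\|_\infty\|f\|_m$.*

*Proof.* When subject $i$ exits at $t$, the rank-one deletion formulas give three identities:

- $B_t(f)$ changes by $-S_t^{-1}z_i(P_tf)_i/(mP_{t,ii})$;
- $S_t^{-1}$ increases by $S_t^{-1}z_iz_i^TS_t^{-1}/(mP_{t,ii})$;
- $|P_tf|^2$ decreases by $(P_tf)_i^2/P_{t,ii}$.

The second identity telescopes, so $m^{-1}\sum_{\rm exits}(v^TS_t^{-1}z_i)^2\lesssim1$ for every unit vector $v$. Integration by parts, the first identity and the Cauchy–Schwarz inequality then give

$$|\mathcal L_\phi(F)|\lesssim\|\phi'\|_1\Big[\sup_t\|F_t\|_m+\Big\{\frac1m\sum_{\rm exits}(P_tF_t)_i^2\Big\}^{1/2}\Big].$$

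Lemma 3 proves (a). The third identity also telescopes, which proves (b). □

**Lemma 5.** *A triple of level $k$ satisfies the following w.o.p.*

*(a) $|\hat\kappa-\kappa|\preceq E_k$. On $W_{k+1}$, $|\hat\lambda^{(l)}-\lambda^{(l)}|\preceq\gamma_k^{b-l}$ for $l<L$, and $|\hat\lambda^{(L)}|\preceq1/\gamma$.*

*(b) $\hat\theta=\theta+r+\xi$, where $r$ and $\xi$ depend only on the batches of this triple, $|r|\preceq E_k$ and $\|r\|_*\preceq\sigma$. For each fixed $v$, $|v^T\xi|\preceq n^{-1/2}|v|$ w.o.p., with constants independent of $v$.*

*Proof.* We argue by induction. Let $k\ge1$, and let $r_j,\xi_j$ belong to $\hat h_j$ in (5). Put $c_l=(-1)^l\hat\lambda^{(l-1)}/l!$, so that $|c_l|\preceq1$ on $W_k$ for $2\le l\le L$. Telescoping the products gives

$$\Phi-\hat\Phi=\Psi_{\lambda,h}+\sum_{l=2}^Lc_l(t)\{U_l(x)+V_l(x)\},\tag{14}$$

where

$$U_l=h^l-\prod_{j\le l}z^T(\theta+r_j),\qquad V_l=-\sum_{j\le l}f_{lj}\,z^T\xi_j,\qquad f_{lj}=\prod_{j'<j}z^T(\theta+r_{j'})\prod_{j<j'\le l}\hat h_{j'}.$$

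At an independent $X$, w.o.p. $|z^T(\theta+r_j)|\preceq\sigma$ by (10), and $|z^T\xi_j|\preceq(q/n)^{1/2}$. On a new sample we therefore have, for $2\le l\le L+1$,

$$\|U_l\|_m\preceq\sigma E_{k-1},\qquad\max_i|f_{lj}(X_i)|\preceq n^{-\alpha/4}.\tag{15}$$

Taylor's theorem and (a) at level $k-1$ give, on $W_k$,

$$|\Psi_{\lambda,h}(t,X)|\preceq\sigma^{b+1}+\sum_{l=2}^L\sigma^l\gamma_{k-1}^{b+1-l}\lesssim(\sigma/\gamma)^2E_{k-1}\le E_k.$$

For $\phi$ supported in $W_k$, (4) yields

$$\mathcal A(\phi)=\mathbf e_0\int\phi\lambda+\theta\int\phi'\lambda+r_\phi+\xi_\phi,\tag{16}$$

where

$$r_\phi=\mathcal L_\phi\Big(\Psi_{\lambda,h}+\sum_lc_lU_l\Big),\qquad\xi_\phi=\mathcal L_\phi\Big(\sum_lc_lV_l-\lambda h^\perp\Big)+\frac1m\sum_i\int\phi S_t^{-1}z_i\,dM_i.$$

Lemma 4 gives $|r_\phi|\preceq\|\phi'\|_1E_k$. The function inside $r_\phi$ equals $\Phi-\sum_lc_l\prod_{j\le l}z^T(\theta+r_j)$. Its time derivative at $X$ is $\preceq\sigma+\sigma^2/\gamma\lesssim\sigma$. So Lemma 3 gives $\|r_w\|_*\preceq\sigma$.

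Fix a unit vector $v$. The quantity $v^T\mathcal L_\phi(c_lf_{lj}z^T\xi_j)$ is a linear form in $\xi_j$ whose coefficient vector is independent of $\xi_j$. By Lemma 4(b) and (15), that vector has norm $\preceq\|\phi'\|_1$. The induction hypothesis bounds the form by $\|\phi'\|_1n^{-1/2}$, up to logarithms. The same bound holds for the term with $h^\perp$ by (12). It holds for the martingale by (T3), since the martingale has variation $O(\|\phi\|_\infty^2/m)$ and jumps $O(\|\phi\|_\infty\sqrt q/m)$. Thus $|v^T\xi_\phi|\preceq\|\phi'\|_1n^{-1/2}$.

At level 0 all these bounds hold with $r_\phi=\mathcal L_\phi(\Phi)$ and no terms $U_l,V_l$, because $|\Phi|\preceq\sigma^2\le E_0$ and $|\partial_t\Phi|\preceq\sigma$.

By (16) and (11), $|\mathbf e_0^T\mathcal A(\phi)-\int\phi\lambda|\preceq\|\phi'\|_1E_k$. The choice $\phi=w'$ proves the claim for $\hat\kappa$.

For the $l$th derivative of the kernel weight we have $\|\phi'\|_1\lesssim\gamma_k^{-l-1}$, so the error is $\preceq\gamma_k^{b-l}$. A polynomially fine grid makes this uniform in $t$, since the next derivative is polynomially bounded. The smoothing bias is $O(\gamma_k^{b-l})$ for $l<L$. The $L$th derivative of the smoothed hazard is $O(\gamma_k^{b-L})=O(1/\gamma)$. This proves (a).

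For (b), take $r=(\kappa/\hat\kappa-1)\theta+(I-\mathbf e_0\mathbf e_0^T)r_w/\hat\kappa$ and $\xi=(I-\mathbf e_0\mathbf e_0^T)\xi_w/\hat\kappa$. □

For one run of Sect. 3, write $a(t)$ for the weight vector and $a^\circ_i(t)=R_i(t)z_i^TS_t^{-1}\bar u$. Put $\mathcal J(F)=\sum_{\rm exits}\Delta a^TF_t$, applied coordinatewise when $F$ is vector valued.

**Lemma 6.** *In each run the following hold.*

*(a) $E|a(t)|^2\lesssim m$ and $E|a(t)-a^\circ(t)|^2\lesssim m/J$.*

*(b) There is a variable $Z\ge0$ with $EZ\lesssim n\gamma^2$ such that $|\mathcal J(\psi)|\le\log\{1/\pi_0(\psi)\}+Z$ for every $\psi\in\mathcal F$ that is active at all exits.*

*(c) If $c(t)$ and $f(x)$ are determined before the run, then*

$$E|\mathcal J(cf)|\lesssim m\|c\|_\infty\|f\|_m,\qquad E|\mathcal J(cfz)|\lesssim m\|c\|_\infty\max_i|f(X_i)|.$$

*Proof.* The map $i\mapsto i'$ is a predictable permutation of the risk set, and $|\varrho|\le2|a_i|$.

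(a) An exit of $i$ increases $|a|^2$ by at most

$$4|a_i|\{|(P_ta)_i|+|(P_ta)_{i'}|\}+8a_i^2.$$

The sum of these bounds over $i$ is at most $16|a|^2$. The exit intensities are bounded and $|a(t_\iota)|^2\lesssim m$. Gronwall's inequality therefore gives $E\{|a(t)|^2-|a(t_\iota)|^2\}\lesssim m/J$.

The vector $a^\circ(t)$ is the shortest solution of (7) on the risk set, and its length increases with $t$. Hence

$$|a(t)-a^\circ(t)|^2=|a(t)|^2-|a^\circ(t)|^2\le|a(t)|^2-|a(t_\iota)|^2.$$

(b) For active $\psi$, the increment $x=\Delta a^T\psi_t=\varrho\{(P_t\psi_t)_{i'}-(P_t\psi_t)_i\}$ satisfies $|x|\le\gamma|a_i|/2$. If $\pi$ is updated, then $|x|\le1/2$ and $x\le\log(1+x)+x^2$. If it is not, then $|a_i|>1/\gamma$ and $|x|\le\gamma^2a_i^2$.

The normalizing factor of an update is $1+\varrho(\bar\psi_{i'}-\bar\psi_i)$. Since the final value of $\pi(\psi)$ is at most one,

$$\mathcal J(\psi)\le\log\frac1{\pi_0(\psi)}+Z,\qquad Z=\frac2\gamma\sum_{\rm exits}|\bar\psi_{i'}-\bar\psi_i|+\gamma^2\sum_{\rm exits}a_i^2.$$

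At any time, the sum of $|\bar\psi_{i'}-\bar\psi_i|$ over the whole risk set is twice the range of $\bar\psi$, and so is at most $\gamma/2$. Since the intensities are bounded, the first part of $Z$ has mean $O(1)$. The second has mean $O(m\gamma^2)$ by (a). The same argument applies to $-\psi$.

(c) Take $\|c\|_\infty=1$. The sum over $i$ of $|a_i|\{|(P_tf)_i|+|(P_tf)_{i'}|\}$ is at most $2|a|\sqrt m\,\|f\|_m$. This gives the first bound.

For the second, take $\max_i|f(X_i)|=1$. Let $\Xi$ be $P_t$ times the matrix with rows $f(X_i)z_i^T$. Then $\|\Xi\|_{op}\lesssim\sqrt m$, and its rows satisfy $|\Xi_i|\lesssim\sqrt q$. The increments of $\mathcal J(cfz)$ are $c(t)\varrho(\Xi_{i'}-\Xi_i)$. Their compensator has norm $\lesssim\int\sqrt m\,|a(t)|\,dt$, and their martingale part has second moment $\lesssim q\int E|a(t)|^2dt$. Now use (a). □

**Proof of Theorem 2.** Part (i) is contained in Lemma 2.

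For (ii), note that $E_{k_*}=\gamma^{b+1}$ and $\gamma_{k_*}=\gamma$. Thus (14) and (15) hold in the main sample with $E_{k-1}$ replaced by $\gamma^{b+1}$. There are $O(\log n)$ runs. By Markov's inequality, the variables whose means are bounded through Lemma 6 obey those bounds in all runs, up to logarithmic factors, with probability tending to one. We use $\preceq$ in this sense below.

Put $F=\Phi-\hat\Phi-\lambda h^\perp$. Write $a(t)$ as its initial value plus its earlier jumps. By (4) and (7), the first line inside the brackets in (6), averaged over $i$, equals

$$\bar u^T\theta\int w_\iota'\lambda+\frac1m\sum_i\int w_\iota a_i\,dM_i+\frac1m\{a(t_\iota)^TF^\iota_{t_\iota}+\mathcal J(F^\iota)\}.\tag{17}$$

The map $F\mapsto F^\iota$ preserves product form. For each $x$, it enlarges the supremum over $t$ by at most a constant factor. We treat the parts of $F$ given by (14) in turn.

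*Product terms.* The terms $c_lU_l$ and $\lambda h^\perp$ contribute $\preceq\gamma^{b+2}+n^{-1/2-\alpha/2}$ to (17). This follows from (15), (12), Lemma 6(c) and the Cauchy–Schwarz inequality.

A term $c_lf_{lj}z^T\xi_j$ contributes a linear form in $\xi_j$. By Lemma 6(c) and (15), its coefficient vector has norm $\preceq n^{-\alpha/4}$. This vector is independent of $\xi_j$, because the redistribution uses only the triple that supplies $\hat\lambda$. By Lemma 5(b), the contribution is $\preceq n^{-1/2-\alpha/4}$.

The same arguments, applied to $U_{L+1}$ and $V_{L+1}$, let us replace $\hat h_1\cdots\hat h_{L+1}$ by $h^{L+1}$ in (6) at the same cost.

*The initial term.* Integration by parts gives

$$\Psi_{\lambda,h}^\iota(t_\iota,x)=\int\{w_\iota(t+h)-w_\iota(t)-hw_\iota'(t)\}\lambda(t)\,dt-\sum_{l=2}^L\frac{h^l}{l!}\int w_\iota^{(l)}\hat\lambda,$$

where $h=h(x)$. Expand $w_\iota(t+h)$ to order $L+1$, and use $|\hat\lambda-\lambda|\preceq\gamma^b$. At the sample points, the display equals $h^{L+1}\int w_\iota^{(L+1)}\hat\lambda/(L+1)!$ with error $\preceq\sigma^2\gamma^b+\sigma^{L+2}\lesssim\gamma^{b+2}$. The leading term cancels the second line of (6).

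*The redistribution term.* Choose $\lambda^\circ\in\mathcal N$ within $\gamma^{b+1}$ of $\lambda$. Choose $f_\nu\in\mathcal H_\nu$ componentwise closest to $h$, and put $f_{-1}=0$. By (10), $|(h-f_\nu)(X)|\preceq2^{-\nu}\gamma$ w.o.p.

The derivative of $\Psi_{\lambda^\circ,f}$ with respect to the value $v=f(x)$ is

$$\lambda^\circ(t)-\lambda^\circ(t-v)+\sum_{l=1}^{L-1}\hat\lambda^{(l)}(t)\frac{(-v)^l}{l!}.$$

By Taylor's theorem and Lemma 5(a), it is $\preceq\gamma^b$ for $|v|\preceq\gamma$. Hence the link $\Theta_\nu=\Psi_{\lambda^\circ,f_\nu}-\Psi_{\lambda^\circ,f_{\nu-1}}$ is $\preceq2^{-\nu}\gamma^{b+1}$ at $X$, and the corresponding test function (8) is $\preceq\sigma$. By Lemma 3, that test function is active at every exit w.o.p.

By (T4), (11) and $D_n\le n\gamma^2$,

$$\log|\mathcal N|\lesssim\gamma^{-2}\le n\gamma^2,\qquad\log|\mathcal H_\nu|\lesssim s_1(2^\nu\sqrt{s_1}/\gamma)^{1/p}+s_2\log n\preceq2^\nu n\gamma^2.$$

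The last step uses $p\ge1$. Lemma 6(b) now gives

$$m^{-1}|\mathcal J(\Theta_\nu^\iota)|\preceq\frac{\gamma^{b+1}}{2^\nu\sigma}\cdot2^\nu\gamma^2=\frac{\gamma^{b+3}}\sigma.$$

The remainder $\Psi_{\lambda,h}-\Psi_{\lambda^\circ,f_{\nu_*}}$ is $\preceq\gamma^{b+2}$ at $X$. By Lemma 3 and $E\sum_{\rm exits}|a_i|\lesssim m$, it contributes $\preceq\gamma^{b+2}$. Summing the $O(\log n)$ links and using (11), we get $m^{-1}|\mathcal J(\Psi^\iota_{\lambda,h})|\preceq n^{-1/2-\alpha/4}$.

*The limit.* Sum (17) over the runs. At most two $w_\iota$ are nonzero at any time. By Lemma 6(a), replacing every $a$ by $a^\circ$ changes the martingale by a term of variance $O(1/(mJ))$. Also $|(\kappa/\hat\kappa-1)\bar u^T\theta|\preceq\gamma^{b+2}$. Therefore

$$\hat\vartheta_u-u^T\beta_0=\frac1{\hat\kappa m}\sum_i\int w(t)a_i^\circ(t)\,dM_i(t)+o_p(n^{-1/2}).$$

After multiplication by $\hat\kappa\sqrt m$, the leading term is a martingale with jumps $O\{(q/m)^{1/2}\}$. Its predictable variation is $\int w^2\lambda\,\bar u^TS_t^{-1}\bar u\,dt+o_p(1)$.

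For each $t$, $\|S_t-\Sigma(t)\|_{op}=o_p(1)$. This follows from (T1) and the bounded conditional densities, which show that the shift by $h(X)$ changes the risk probability by $O(|h(X)|)$. The variation is thus $\kappa^2v_n^2+o_p(1)$.

The eigenvalues of $\Sigma(t)$ are bounded above and below on $W$, so $v_n\asymp1$. Since $m/n\to1$, (T3) gives the normal limit. The same convergence of $S_t$ and Lemma 5(a) give $\hat v/v_n\to1$. □

**Proof of Theorem 3.** We construct two mixtures with different values of $\beta_{01}$ and show that both are close to a third.

*Regression functions.* Let $K'=\lfloor n^{1/(2p+1)}\rfloor$. Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\|\varphi\|=1$. Consider the orthonormal functions

$$\sqrt{12}(x_j-\tfrac12)\quad(j\in M_2\setminus\{1\}),\qquad\sqrt{K'}\varphi(K'x_j-k)\quad(j\in M_1,\ 0\le k<K').$$

There are $D\asymp D_n$ of them. Let $h_\theta$ be their linear combination with coefficients $\theta\in\{\pm a/\sqrt n\}^D$, where $a>0$ is a small constant. Put

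$$g_\theta(x)=\sum_{j\in M_2}(x_j-\tfrac12)+\sum_{j\in M_1}\cos(2\pi x_j)+h_\theta(x).$$

Its components have bounded Hölder-$p$ norms, and all its signals exceed $1/2$ for large $n$. Let $X$ be uniform, and give $\theta$ the uniform prior.

*The laws.* Under $Q_\theta$, let $T-g_\theta(X)$ be standard logistic and $C-g_\theta(X)$ standard Cauchy, independent of each other and of $X$. Let $\lambda_*$ be the logistic hazard and $R_*$ the product of the two survival functions. Put

$$l_0=2\log n,\qquad\omega=l_0^3(n/D)^{1/2},\qquad A=\omega^{-b},\qquad\zeta=x_1-\tfrac12,\qquad\eta\in\{0,\omega^{-b-2}\}.$$

Let $0\le\chi\le1$ equal one on $[-l_0,l_0]$ and vanish outside $[-l_0-1,l_0+1]$, with each derivative bounded uniformly in $n$.

Under $P_{\theta,\eta}$ the regression function is $g_\theta+\eta\zeta$, and the error has hazard

$$\lambda(t)=\lambda_*(t)\{1+A\chi(t)\cos\omega t\}.$$

We choose the censoring so that the observed residual $Y-g_\theta(X)-\eta\zeta$ has conditional survival function $R(t)=\bar R(t)\{1+B(t)\cos\omega t\}$, where

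$$\bar R(t)=R_*(t+\eta\zeta),\qquad B(t)=\frac{2\chi(t)}A\Big\{\frac{\lambda_*(t+\eta\zeta)}{\lambda_*(t)}-1\Big\}.$$

The function $B$ and each of its derivatives are $O(\omega^{-2})$. In this coordinate the failure and censoring subdensities are $\lambda R$ and $-R'-\lambda R$. Under $Q_\theta$ they are $\lambda_*(\cdot+\eta\zeta)\bar R$ and $-\bar R'-\lambda_*(\cdot+\eta\zeta)\bar R$.

The two failure subdensities have ratio $1+O(1/\omega)$. The two censoring subdensities differ by $O(\bar R/\omega)$ for $|t|\le l_0+1$, and by $O(\eta e^{-|t|}\bar R)$ elsewhere. The Cauchy hazard is bounded and is $\gtrsim(1+t^2)^{-1}$. So the censoring hazard $-R'/R-\lambda$ equals the shifted Cauchy hazard times $1+o(1)$, and it defines a valid censoring law. Moreover, uniformly,

$$dP_{\theta,\eta}/dQ_\theta=1+O(l_0^2/\omega)=1+O\{(D/n)^{1/2}/l_0\}.\tag{18}$$

Since $A\omega^b=1$ and $\int w'\lambda\to-\int w\lambda_*'<0$, all the laws $P_{\theta,\eta}$ satisfy (C1)–(C4) for large $c_0$. They share the same error law and form $\mathcal P_n$.

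*The difference is oscillatory.* Using $2\cos^2\omega t=1+\cos2\omega t$, we find

$$\lambda R=\bar R\big[\lambda_*+\chi^2\{\lambda_*(\cdot+\eta\zeta)-\lambda_*\}\big]+\bar R\lambda_*\big\{(A\chi+B)\cos\omega t+\tfrac12A\chi B\cos2\omega t\big\},$$

$$-R'=-\bar R'-(\bar RB)'\cos\omega t+\omega\bar RB\sin\omega t.$$

Up to a term of $L^1$ norm $O(e^{-l_0})=O(n^{-2})$, the densities of $P_{\theta,\eta}$ and $Q_\theta$ therefore differ by

$$u_\theta(x,y,\delta)=U_{\delta,\zeta}\{y-g_\theta(x)-\eta\zeta\}.$$

Here $U_{\delta,\zeta}$ is a sum of sinusoids of frequencies $\omega$ and $2\omega$. Their amplitudes are supported in $[-l_0-1,l_0+1]$ and have bounded derivatives of every order. Since $\omega\gtrsim n^{\alpha/2}$, the squared $L^2$ mass of the Fourier transform $\hat U_{\delta,\zeta}$ outside $\{\omega/2\le|\xi|\le3\omega\}$ is $O(n^{-10})$.

Suppose that $\theta$ and $\theta'$ differ in at least $D/4$ places. Then $\Delta=h_\theta-h_{\theta'}$ satisfies $\|\Delta\|^2\ge a^2D/n$. Its components are independent, centered, free of $x_1$, and bounded by $O\{(K'/n)^{1/2}\}=o(1/\omega)$. On the above frequency band,

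$$|Ee^{\mathrm i\xi\Delta(X)}|\le\exp(-\xi^2\|\Delta\|^2/4)\le\exp(-cl_0^6).$$

Plancherel's identity in $y$ now gives

$$|\langle u_\theta,u_{\theta'}\rangle|\le\sum_\delta\iint|\hat U_{\delta,\zeta}(\xi)|^2\,|Ee^{\mathrm i\xi\Delta(X)}|\,d\xi\,d\zeta=O(n^{-10}).\tag{19}$$

For arbitrary $\theta,\theta'$, the inner product is $O(l_0)$.

*The posterior remains diffuse.* Let $Q_0$ be $Q_\theta$ with $h_\theta$ removed. Both of its subdensities have bounded logarithmic derivatives, so $|dQ_\theta/dQ_0-1|\lesssim|h_\theta|e^{c|h_\theta|}$. By Hoeffding's lemma, $h_\theta(X)$ is sub-Gaussian with variance factor $O(a^2D/n)$. With (18), the chi-squared divergences of $Q_\theta$ and $P_{\theta,\eta}$ from $Q_0$ are at most $D/(16n)$, for small $a$ and large $n$.

Consider $n-1$ conditionally independent observations, of which a fixed subset follows $P_{\theta,\eta}$ and the rest follow $Q_\theta$. Let $\theta'$ be a draw from the posterior. If the data instead followed $Q_0$, then $\theta'$ would be independent of $\theta$. The two would then differ in fewer than $D/4$ places with probability at most $e^{-D/8}$. By the Cauchy–Schwarz inequality, the actual probability of this event is at most

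$$(e^{D/16}e^{-D/8})^{1/2}=e^{-D/32}.$$

Given the data, $\theta$ and $\theta'$ are independent posterior draws. By (19), the posterior mean $\bar u_*$ of $u_\theta$ therefore satisfies

$$E\|\bar u_*\|_2^2=E\langle u_\theta,u_{\theta'}\rangle=O(n^{-10}).$$

For each $x$, its support in $y$ lies in an interval of length $O(n)$. Hence $E\|\bar u_*\|_1=O(n^{-2})$.

*Conclusion.* In the mixture $E_\theta Q_\theta^{\otimes n}$, replace the factors by $P_{\theta,\eta}$ one at a time. Conditioning on the other $n-1$ observations shows that each replacement changes the mixture by at most $E\|\bar u_*\|_1+O(n^{-2})$ in total variation.

Both mixtures $E_\theta P_{\theta,\eta}^{\otimes n}$ are thus within $O(1/n)$ of $E_\theta Q_\theta^{\otimes n}$. Their values of $\beta_{01}$ are $1$ and $1+\omega^{-b-2}$. Every estimator therefore errs by at least $\omega^{-b-2}/2$ with probability at least $1/2-O(1/n)$ under one of them. Since $\omega^{-2}\asymp D_n/(n\log^6n)$, the theorem follows. □
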